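# The price of anarchy of delay-aware load balancing with metric latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the load balancing game of Skowron and Rzadca. Each organization owns a server and splits its requests among all the servers, so as to minimize their total communication and handling time. We bound the worst-case price of anarchy of pure Nash equilibria when the latencies are *metric*, that is, symmetric and satisfying the triangle inequality.

For linear servers the price of anarchy lies between $1.4058$ and $1.4060$. It is thus strictly between the value $4/3$ for nonatomic games and the value $3/2$ for general splittable congestion games.

When handling times are polynomials of degree at most $d$ with nonnegative coefficients, the price of anarchy is $2^{d-\Theta(d^{2/3})}$ as $d\to\infty$. The tight bound for general splittable congestion games is $d^{(1/2-o(1))d}$.

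The lower bounds hold for identical servers on large tree networks, in which organizations may share a location or have no requests. If either symmetry or the triangle inequality is dropped, the price of anarchy returns to that of general splittable games.

## I. Introduction

An operator of a busy server can shorten its response times by sending some requests to a remote machine, at the cost of a network delay. When several operators pool their servers and each decides for itself, none of them accounts for the congestion it causes to the others. The price of anarchy measures the resulting loss. It is the worst ratio of the total processing time in a Nash equilibrium to the optimal one.

Skowron and Rzadca [15] analyzed this situation for servers whose handling time is linear in the load. For a network with one speed $s$, one latency $c$ and average load $l_{av}$, they bounded the price of anarchy by $1+2cs/l_{av}+(cs/l_{av})^2$. They examined heterogeneous networks by simulation and observed ratios of at most $1.15$. We ask how good a guarantee is possible for all networks and all loads. We ask the same for nonlinear handling times, which these authors later considered in the cooperative setting [16].

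The game is an atomic splittable congestion game. For polynomial costs of degree at most $d$ with nonnegative coefficients, the worst-case price of anarchy of such games is exactly [6], [13]
$$R_1=\frac32,\qquad R_d=\Big(\frac{1+\sqrt{d+1}}2\Big)^{d+1}\quad(d\ge2).$$
From below, Pigou's example with many small organizations gives $4/3$ for $d=1$ and $\Omega(d/\log d)$ in general [12], [14].

The general bound ignores the fact that the players and the servers lie in one network. The latencies in [15] satisfy the triangle inequality. They account for sending a request and returning its result, so we also assume that they are symmetric. These two properties restrict an equilibrium: if an organization finds it worthwhile to reach a server, then the other users of that server can reach the organization's own machine.

We prove the following for pure Nash equilibria.

(i) With metric latencies and linear or affine handling times, the worst-case price of anarchy is between $1.4058$ and $1.4060$ (Theorems 1 and 3).

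(ii) With metric latencies and polynomial handling times of degree at most $d$ with nonnegative coefficients, it is at most $(d+1)2^d$. For $d\ge64$ it is between
$$2^{\,d-9d^{2/3}}\qquad\text{and}\qquad 2(d+1)\,2^{\,d-d^{2/3}/8}$$
(Theorems 2 and 3). This determines both the base of the exponential growth and the order of the next term.

(iii) With only symmetry, or only the triangle inequality, it equals $R_d$ for every $d$ (Theorem 4).

The worst cases are taken over any number of organizations. The lower bounds in (i) and (ii) need only identical servers and a tree network.

## II. Mathematical model

**Organizations, servers, requests.** There are $m$ organizations. Organization $i$ has a server and a divisible own load $n_i\ge0$. A *solution* $r$ specifies the amount $r_{ij}\ge0$ that $i$ executes on server $j$, with $\sum_jr_{ij}=n_i$. The load of server $j$ is $l_j=\sum_ir_{ij}$.

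A request on $j$ is handled in time $f_j(l_j)$. The *load function* $f_j$ is a polynomial of degree at most $d$ with nonnegative coefficients, where $d\ge1$. The model of [15] has $f_j(l)=l/(2s_j)$.

**Communication delays.** A request of $i$ executed on $j$ also incurs a finite latency $c_{ij}\ge0$, with $c_{ii}=0$. Except in Section VI, the latencies are *metric*:
$$c_{ij}=c_{ji},\qquad c_{ij}\le c_{ik}+c_{kj}.$$
Distinct organizations may share a location, in which case the latency between them is zero.

**Problem formulation.** Organization $i$ minimizes $C_i=\sum_jr_{ij}(c_{ij}+f_j(l_j))$, and the total processing time is $C(r)=\sum_iC_i$. An *equilibrium* is a solution in which no organization can lower its cost by redistributing its own requests.

We write $\mathrm{PoA}(d)$ for the least $R$ such that $C(r)\le R\cdot C(r^*)$ in every instance with metric latencies, for every equilibrium $r$ and every solution $r^*$.

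**Marginal costs, offers.** Put $p_j=f_j(l_j)$. The cost $C_i$ is convex in the variables of $i$. Hence $r$ is an equilibrium if and only if there are numbers $\lambda_i\ge0$ such that, for all $i,j$,
$$u_{ij}:=\lambda_i-c_{ij}\le p_j+r_{ij}f_j'(l_j),\quad\text{with equality if }r_{ij}>0. \tag{1}$$
We call $\lambda_i$ the *marginal cost* of $i$, and $u_{ij}$ the *offer* of $i$ at $j$. The highest offer at $j$ is $M_j=\max_iu_{ij}$. Note that $M_j\ge u_{jj}=\lambda_j\ge0$.

Organization $i$ is a *user* of $j$ if $r_{ij}>0$. If $l_j>0$, the *share* of $i$ is $\sigma_{ij}=r_{ij}/l_j$. Since $lf_j'(l)\le df_j(l)$, on such a server
$$u_{ij}\le p_j(1+d\sigma_{ij}),\qquad M_j\le(d+1)p_j. \tag{2}$$
For metric latencies we also have
$$|u_{ki}-u_{kj}|\le c_{ij},\qquad |M_i-M_j|\le c_{ij}. \tag{3}$$
Finally, $x_+$ denotes $\max(x,0)$.

## III. Estimating the optimal solution

In this section and the next we fix an equilibrium $r$ and an arbitrary solution $r^*$ with loads $l_j^*$. We bound $C(r^*)$ from below by assigning a price to each location. The first lemma is weak duality for this problem.

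**Lemma 1.** *Let $\eta>0$, and let the numbers $\varphi_j\le M_j$ satisfy $|\varphi_i-\varphi_j|\le c_{ij}$ for all $i,j$. Suppose that for every $j$ with $l_j>0$ and every $z\ge0$,*
$$\sum_i\sigma_{ij}\big(\varphi_i-\eta(c_{ij}+p_j)\big)\ \ge\ z\big(\varphi_j-f_j(zl_j)\big). \tag{4}$$
*Then $C(r)\le C(r^*)/\eta$.*

*Proof.* From $c_{ij}\ge\varphi_i-\varphi_j$ we get
$$C(r^*)\ge\sum_in_i\varphi_i-\sum_jl_j^*\big(\varphi_j-f_j(l_j^*)\big).$$
For every $j$,
$$l_j^*\big(\varphi_j-f_j(l_j^*)\big)\le\sum_ir_{ij}\big(\varphi_i-\eta(c_{ij}+p_j)\big).$$
If $l_j>0$, this is (4) with $z=l_j^*/l_j$. If $l_j=0$, it holds because (1) gives $\varphi_j\le M_j\le f_j(0)$. The right-hand sides sum to $\sum_in_i\varphi_i-\eta C(r)$. Thus $C(r^*)\ge\eta C(r)$. ∎

For large degrees we use the following consequence.

**Lemma 2.** *Let $\mu,\gamma>0$ with $\gamma^d\le1/(d+1)$. Suppose that the numbers $\Phi_j$ satisfy:*

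*(a) $\mu M_j\le\Phi_j\le M_j$ for all $j$;*

*(b) $|\Phi_i-\Phi_j|\le2c_{ij}$ for all $i,j$;*

*(c) $\sum_i\sigma_{ij}\Phi_i\ge\gamma\Phi_j$ whenever $l_j>0$.*

*Then $C(r)\le\dfrac{d+1}{\mu\gamma^d}\,C(r^*)$.*

*Proof.* We apply Lemma 1 with $\varphi=\gamma^d\Phi$ and $\eta=\mu\gamma^d/(d+1)$. Since $\gamma^d\le1/2$, only (4) needs checking.

For a user $i$ of $j$, (1) gives $c_{ij}+p_j\le\lambda_i\le M_i\le\Phi_i/\mu$. By (c), the left side of (4) is therefore at least $\frac d{d+1}\gamma^{d+1}\Phi_j$.

By (2), $p_j\ge\Phi_j/(d+1)\ge\varphi_j$, so the right side is nonpositive for $z\ge1$. For $z\le1$ we have $f_j(zl_j)\ge z^dp_j$, and the right side is at most
$$\Phi_j\Big(\gamma^dz-\frac{z^{d+1}}{d+1}\Big).$$
This is largest at $z=\gamma$, where it equals $\frac d{d+1}\gamma^{d+1}\Phi_j$. ∎

## IV. Upper bounds

### A. Linear load functions

As the price of a location we take a weighted average of its two highest offers. When we move from a server to one of its users, that user's offer grows by the latency, and no other offer falls by more. We choose the weights so that the net gain pays for the communication term in (4).

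**Theorem 1.** *For metric latencies, $\mathrm{PoA}(1)<1.4060$.*

*Proof.* Let $\kappa=0.14438$ and $\eta=1-2\kappa=0.71124$, so that $1/\eta<1.406$. Add a dummy index $0$ with $u_{0j}=0$ for all $j$, and put
$$\varphi_j=\max_{i\ne k}\big((1-\kappa)u_{ij}+\kappa u_{kj}\big),\qquad i,k\in\{0,\dots,m\}.$$
The maximum is attained by the highest and the second highest offer, in this order. Clearly $\varphi_j\le M_j$, and (3) gives $|\varphi_i-\varphi_j|\le c_{ij}$.

To check (4), fix $j$ with $l_j>0$. Write $f_j(l)=al+b$, $x=al_j$ and $p=p_j=x+b$. A user $i$ offers $p+x\sigma_{ij}$ at $j$, and every other offer is at most $p$.

*One user.* Let $i$ be the only user. Then
$$\varphi_i\ge(1-\kappa)\lambda_i=(1-\kappa)(c_{ij}+p+x)\ge\eta(c_{ij}+p)+x.$$
So the left side of (4) is at least $x$. As $\varphi_j\le b+2x$, the right side is at most $xz(2-z)\le x$.

*Several users.* Let $\sigma\ge\tau$ be the two largest shares. Then $\varphi_j=p+x((1-\kappa)\sigma+\kappa\tau)$. Maximizing over $z$, the right side of (4) is at most
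$$\frac x4\big(1+(1-\kappa)\sigma+\kappa\tau\big)^2. \tag{5}$$
For distinct users $i$ and $k$ we have $u_{ii}=u_{ij}+c_{ij}$ and $u_{ki}\ge u_{kj}-c_{ij}$. Hence
$$\varphi_i-\eta c_{ij}\ge(1-\kappa)u_{ij}+\kappa u_{kj}=p+x\big((1-\kappa)\sigma_{ij}+\kappa\sigma_{kj}\big).$$
When $i$ is the largest user, take $k$ to be the second largest. For every other $i$, take $k$ to be the largest. Since $(1-\eta)p\ge2\kappa x$ and $\sum_i\sigma_{ij}^2\ge\sigma^2+\tau^2$, the left side of (4) is at least
$$x\Big(2\kappa+(1-\kappa)(\sigma^2+\tau^2)+\kappa\big(\sigma\tau+(1-\sigma)\sigma\big)\Big). \tag{6}$$

The difference between (6) and (5) is $\frac x4\,v^TAv$, where $v=(1,\sigma,\tau)^T$ and
$$A=\begin{pmatrix}8\kappa-1&3\kappa-1&-\kappa\\3\kappa-1&3-6\kappa-\kappa^2&\kappa+\kappa^2\\-\kappa&\kappa+\kappa^2&4-4\kappa-\kappa^2\end{pmatrix}.$$
The nested principal minors, starting from the lower right corner, are
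$$4-4\kappa-\kappa^2,\qquad 12-36\kappa+16\kappa^2+8\kappa^3,\qquad 4(1-\kappa)(36\kappa-4-55\kappa^2-17\kappa^3).$$
The first two are positive. So is the third, because $36\kappa-4=1.19768$ and $55\kappa^2+17\kappa^3<1.197672$. Thus $A$ is positive definite, (4) holds, and Lemma 1 applies. ∎

### B. Polynomial load functions

The base $2$ comes from the following observation.

**Lemma 3.** *If $i$ is a user of $j$, then $c_{ij}\le M_i-p_j$ and $M_i\ge(M_j+p_j)/2$.*

*Proof.* By (1), $c_{ij}\le\lambda_i-p_j\le M_i-p_j$. By (3), $M_j\le M_i+c_{ij}\le2M_i-p_j$. ∎

So $\Phi=M$ satisfies Lemma 2 with $\gamma=1/2$. To improve on this, we use the fact that repeated near-exact halvings of $M$ leave a trace. After them, some distant organization with a very large marginal cost still makes a high offer. We modify $M$ to record such organizations at every scale.

Let $d\ge64$ and $\varepsilon=\frac12d^{-1/3}\le\frac18$. For $j$ with $M_j>0$ and for $T>0$, define
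$$M_j(T)=\max\{u_{kj}:\lambda_k\ge T\},\qquad G_j(T)=\min\Big\{\varepsilon,\ \frac{M_j-M_j(T)}T\Big\},$$
with $\max\emptyset=-\infty$. Then put
$$I_j=\int_0^{M_j/(2\varepsilon)}G_j(T)\,\frac{dT}T,\qquad \Phi_j=M_je^{-I_j/4}.$$
If $M_j=0$, put $\Phi_j=0$.

**Lemma 4.** *These numbers satisfy conditions (a)–(c) of Lemma 2 with $\mu=1/2$ and $\gamma=2^{-1+\varepsilon/4}$.*

*Proof.* (a) An organization $k$ making the highest offer at $j$ has $\lambda_k\ge M_j$. Hence $G_j(T)=0$ for $T\le M_j$, and $0\le I_j\le\varepsilon\ln\frac1{2\varepsilon}$. Condition (a) follows, because $x^x\ge e^{-1/e}$ gives
$$(2\varepsilon)^{\varepsilon/4}\ge e^{-1/(8e)}>0.95. \tag{7}$$

Before proving (b) and (c), we compare two locations with $M_i,M_j>0$. Let $\Delta=M_i-M_j+c_{ij}$. By (3), $0\le\Delta\le2c_{ij}$ and $M_i(T)\ge M_j(T)-c_{ij}$. So $G_i(T)\le G_j(T)+\Delta/T$. We use this for $T>M_i$, and $G_i(T)=0\le G_j(T)$ for $T\le M_i$. Integration gives
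$$I_i-I_j\le\frac\Delta{M_i}+\int_{M_j/(2\varepsilon)}^{M_i/(2\varepsilon)}G_j(T)\,\frac{dT}T, \tag{8}$$
where the integral is signed.

(b) Write $c=c_{ij}$. By symmetry it suffices to bound $\Phi_j-\Phi_i$. If $M_j\le c$, then $\Phi_j-\Phi_i\le c$. Otherwise $0<M_i<2M_j$, and the integral in (8) is at most $\varepsilon c/M_j\le2\varepsilon c/M_i$. Thus $I_i-I_j\le4c/M_i$, and
$$\Phi_j-\Phi_i=(M_j-M_i)e^{-I_j/4}+M_i\big(e^{-I_j/4}-e^{-I_i/4}\big)\le c+\tfrac14M_i(I_i-I_j)_+\le2c.$$

(c) Fix $j$ with $l_j>0$, and write $M=M_j$ and $p=p_j$. We may assume $M>0$, and then $p>0$ by (2). For a user $i$ put $y_i=2M_i/M$. Lemma 3 gives
$$y_i\ge1+p/M,\qquad \Delta/M_i\le2(1-1/y_i).$$
Let
$$J=\int_{M/(4\varepsilon)}^{M/(2\varepsilon)}G_j(T)\,\frac{dT}T\ \ge0.$$
The upper limit of the integral in (8) is $y_iM/(4\varepsilon)$, so that integral is at most $\varepsilon\ln y_i-J$. Therefore
$$\frac{2\Phi_i}{\Phi_j}\ge e^{J/4}\psi(y_i),\qquad\text{where}\quad\psi(y)=y^{1-\varepsilon/4}e^{-(1-1/y)/2}.$$
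Since $1-1/y\le\ln y$, we have $\psi(y)\ge y^{1/4}\ge1$ for $y\ge1$. It remains to show that
$$e^{J/4}\sum_{i\text{ a user}}\sigma_{ij}\psi(y_i)\ge2^{\varepsilon/4}. \tag{9}$$

*Case 1: $p\ge\varepsilon M$.* Every user has $y_i\ge1+\varepsilon\ge2^\varepsilon$, and (9) follows.

*Case 2: $G_j(T)=\varepsilon$ for all $T\in[M/(4\varepsilon),M/(2\varepsilon)]$.* Then $J=\varepsilon\ln2$, and (9) follows.

*Case 3: $p<\varepsilon M$, and $G_j(T)<\varepsilon$ for some $T$ in that interval.* Then some organization $k$ has
$$\lambda_k\ge T\ge\frac M{4\varepsilon},\qquad u_{kj}>M-\varepsilon T\ge\frac M2.$$
By (2), $k$ is a user of $j$ with
$$\sigma_{kj}\ge\frac{u_{kj}-p}{dp}\ge\frac1{4d\varepsilon}.$$
Moreover $y_k\ge2\lambda_k/M\ge1/(2\varepsilon)$. By (7),
$$\psi(y_k)\ge\frac{0.95\,e^{-1/2}}{2\varepsilon}\ge\frac1{4\varepsilon}\ge1+\frac1{8\varepsilon}.$$
The sum in (9) is thus at least
$$1+\frac1{32d\varepsilon^2}=1+\frac\varepsilon4\ge2^{\varepsilon/4}.\qquad∎$$

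**Theorem 2.** *For metric latencies, $\mathrm{PoA}(d)\le(d+1)2^d$ for all $d\ge1$, and*
$$\mathrm{PoA}(d)\le2(d+1)\,2^{\,d-d^{2/3}/8}\qquad\text{for }d\ge64.$$

*Proof.* For the first bound, apply Lemma 2 with $\Phi=M$, $\mu=1$ and $\gamma=1/2$. Its conditions hold by (3) and Lemma 3. For the second, combine Lemmas 2 and 4, noting that $\gamma^d=2^{-d+d^{2/3}/8}\le2^{-d/2}\le1/(d+1)$. ∎

## V. Lower bounds

### A. Prescribing an equilibrium

We first choose the marginal costs, and then derive the instance from them. This step does not need metric latencies.

**Lemma 5.** *Let latencies $c_{ij}$ and numbers $\lambda_i\ge0$ be given, such that $M_j>0$ for all $j$. For each $j$ there is a unique $p_j\in(0,M_j)$ with*
$$\sum_i(u_{ij}-p_j)_+=dp_j. \tag{10}$$
*For arbitrary loads $l_j>0$, put*
$$\sigma_{ij}=\frac{(u_{ij}-p_j)_+}{dp_j},\quad r_{ij}=\sigma_{ij}l_j,\quad n_i=\sum_jr_{ij},\quad f_j(x)=p_j\Big(\frac x{l_j}\Big)^d.$$
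*Then $r$ is an equilibrium of the resulting instance.*

*Proof.* The difference of the two sides of (10) is continuous and strictly decreasing in $p_j$. It is positive at $0$ and negative at $M_j$, which gives existence and uniqueness. By (10) the shares on $j$ sum to one, so the load of $j$ is $l_j$. Finally, $p_j+r_{ij}f_j'(l_j)=\max(p_j,u_{ij})$, so (1) holds. ∎

### B. The tree network

In our network the marginal costs grow geometrically towards the root of a tree. Each node sends requests to its parent, and also to its descendants a few levels below.

The construction has parameters $\Lambda$ and $g$ with
$$1<g<\frac{2\Lambda}{\Lambda+1},\qquad\Lambda>1.$$
Put $\delta=\Lambda-g$ and $h=(\Lambda+1)/2$. Since $g<h<\Lambda$, we have $\delta>0$ and $g-\delta<1$. Define
$$U_0=\Lambda,\qquad U_{t+1}=gU_t-\delta.$$
The upper bound on $g$ says that $U_1<\Lambda$. As
$$U_t-U_{t+1}=g^t(\Lambda-U_1), \tag{11}$$
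the sequence decreases to $-\infty$. Let $K$ be the last index with $U_K>1$, and put $\tau_t=(U_t-1)/d$ for $0\le t\le K$. Sums over $t$ run over this range unless stated otherwise.

**Proposition 1.** *Suppose that $\alpha>0$, $\beta\ge0$ and $\alpha+\beta+\sum_t\tau_t=1$. Put*
$$z=\frac\alpha g+\sum_t\tau_tg^t,\qquad E=\Lambda z-d\sum_t\tau_t^2+\beta h.$$
*Then*
$$\mathrm{PoA}(d)\ge\frac E{z^{d+1}+\beta h}.$$
*This remains true if the latencies must be distances in a tree with nonnegative edge lengths and all servers must have the load function $x^d$.*

*Proof.* *(The network.)* Fix integers $H$ and $B$. We let $B\to\infty$ first and $H\to\infty$ afterwards; $o(1)$ refers to the first limit.

Take a complete $B$-ary tree with leaves on level $0$ and the root on level $H+K$. A node on level $k$ is an organization with $\lambda=\Lambda g^k$. The edge to its parent has length $\delta g^k$. Nodes on levels $1,\dots,H$, and their servers, are called *active*.

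If $\beta>0$, attach a path of two new edges to every active node $v$ on level $k$, and place further organizations on it.

- At distance $(h-1)g^k$ from $v$ there are $\lceil B\beta/\alpha\rceil$ *guests*, each with $\lambda=hg^k$.
- At a further distance $hg^k-1/B$ there is one *sink*, with $\lambda=0$.

*(The offers.)* Let $\xi=\max(1/g,\ g-\delta)<1$. We claim that at a node $v$ on level $k$:

1. the ancestor $t$ levels above $v$ offers $U_tg^k$, where $t=0$ means $v$ itself;
2. each child and each guest of $v$ offers exactly $g^k$;
3. every other organization offers at most $\xi g^k$.

The first two claims follow by substitution. For the third, say that an organization is *below* a node $w$ if it is a proper descendant of $w$, or a guest or sink of $w$ or of a descendant of $w$. By claim 2 and induction on the level, an organization below a node of level $k'$ offers at most $g^{k'}$ at that node.

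Thus an organization below a child of $v$ offers at most $g^{k-1}$ at $v$. The sink of $v$ offers at most $0$. Each remaining organization is below a proper ancestor of $v$ and reaches $v$ through that ancestor. On the way down, an offer of at most $g^{k'+1}$ on level $k'+1$ becomes at most $(g-\delta)g^{k'}\le\xi g^{k'}$ on level $k'$. This proves claim 3.

In particular $M_v=\Lambda g^k$. Since $\Lambda-(h-1)=h$, the highest offer at a guest of $v$ is $hg^k$, and the highest offer at its sink is $1/B$. So Lemma 5 applies.

*(The shares.)* Let $v$ be active on level $k$. At $p_v=g^k$ the left side of (10) would be $dg^k\sum_t\tau_t<dg^k$, so $p_v<g^k$. Counting only the children in (10) gives $B(g^k-p_v)\le dg^k$. Hence $p_v\to g^k$.

For large $B$, the organizations in claim 3 therefore have share zero. The share of the $t$-th ancestor tends to $\tau_t$ for $t\le K$, and to zero for $t>K$. The children and guests have equal individual shares, so their total shares tend to $\alpha$ and $\beta$, respectively.

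*(The loads.)* Give active level $k$ the total load $g^{-k}$, divided equally among its servers. Give the sink of $v$ the load $l_vB^{-1/(2d)}$. Give all remaining servers positive loads with sum $1/B$. Let $r$ be the equilibrium from Lemma 5.

*(The cost of the equilibrium.)* A request of $i$ on $v$ costs $c_{iv}+p_v=\lambda_i-(u_{iv}-p_v)$. So the cost of the requests executed on one active level tends to
$$\sum_t\tau_t(\Lambda g^t-d\tau_t)+\frac{\alpha\Lambda}g+\beta h=E.$$
Hence $C(r)\ge HE-o(1)$. The handling time alone contributes $1$ to this limit, so $E\ge1$.

*(A better solution.)* Obtain $r^*$ by moving some of the requests that $r$ executes on active servers. Those owned by an active node go to its own server. Those owned by a guest of $v$ go to the sink of $v$. All other requests stay in place.

The nodes of active level $k$ own at most
$$\sum_t\tau_tg^{-(k-t)}+\alpha g^{-(k+1)}+o(1)=zg^{-k}+o(1)$$
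of the moved requests. By the symmetry of the tree, all servers on a level have equal loads in $r^*$. We now count the costs.

- If $2\le k\le H-K$, the requests of inactive nodes left on level $k$ have total size and total latency $o(1)$. The cost on this level is at most $z^{d+1}+o(1)$.
- On each of the other at most $K+1$ active levels, the load is at most $(z+1)g^{-k}+o(1)$. The latency of the requests left there is at most $E+o(1)$. The cost is at most $(z+1)^{d+1}+E+o(1)$.
- The moved requests of guests incur latency at most $\beta h+o(1)$ per level.
- The sink of $v$ has load at most $2l_v$, so its handling time is at most $B^{-1}(2B^{1/(2d)})^d=o(1)$.
- The requests that $r$ executes outside the active servers have total size $o(1)$. In $r$ they cost at most $\max_i\lambda_i$ per unit, and in $r^*$ at most $o(1)$ more.

Altogether,
$$C(r^*)\le H(z^{d+1}+\beta h)+(K+1)\big((z+1)^{d+1}+E\big)+o(1).$$
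Letting $B\to\infty$ and then $H\to\infty$ proves the bound.

*(Identical servers.)* We have $f_j(x)=(x/w_j)^d$ with $w_j=l_jp_j^{-1/d}$. The numbers $p_j$ and the shares do not depend on the loads chosen in Lemma 5. The costs $C(r)$ and $C(r^*)$ are continuous and homogeneous of degree one in those loads. After an arbitrarily small perturbation and a common rescaling, we may therefore assume that all $w_j$ are integers.

Replace organization $j$ by $w_j$ organizations at the same location. One keeps $\lambda_j$, and the others get $\lambda=0$. Give each of their servers the load $l_j/w_j$. The new organizations make no positive offers, so Lemma 5 gives the same handling times and shares, and every load function becomes $x^d$. Splitting $r^*$ equally among the copies preserves its cost as well. ∎

### C. Choice of the parameters

**Theorem 3.** *We have $\mathrm{PoA}(1)>1.4058$, and $\mathrm{PoA}(d)\ge2^{\,d-9d^{2/3}}$ for $d\ge64$. Both bounds hold for identical servers with load function $x^d$ on a tree network with nonnegative edge lengths.*

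*Proof.* *(Linear case.)* Take $\Lambda=1.266$ and $g=1.011$. Then $\delta=0.255$, $h=1.133$, $U_1=1.024926$ and $U_2<1$. So $K=1$, $\tau_0=0.266$ and $\tau_1=0.024926$.

With $\alpha=0.328$ and $\beta=0.381074$ we get
$$z=0.6156314\ldots,\qquad E>1.139768,\qquad z^2+\beta h<0.810759.$$
The ratio in Proposition 1 exceeds $1.4058$.

*(Large degree.)* Take $\Lambda=d^{1/3}\ge4$ and $g=(2\Lambda-1)/(\Lambda+1)<2$. Then $U_1=\Lambda-1$. By (11), $\sum_{t<K}g^t=\Lambda-U_K<\Lambda-1$, and hence
$$\sum_{t\le K}g^t=1+g\sum_{t<K}g^t<2\Lambda.$$
Every $\tau_t$ is less than $\Lambda/d=\Lambda^{-2}$, so $\sum_t\tau_t\le\sum_t\tau_tg^t<2/\Lambda<1$. We may thus take $\beta=0$ and $\alpha=1-\sum_t\tau_t$. Then
$$z\le\frac1g+\frac2\Lambda=\frac12+\frac3{4\Lambda-2}+\frac2\Lambda\le\frac12\Big(1+\frac6\Lambda\Big).$$
Since $E\ge1$, Proposition 1 gives
$$\mathrm{PoA}(d)\ge z^{-(d+1)}\ge2^{d+1}e^{-6(d+1)/\Lambda}\ge2^{\,d-9d^{2/3}}.$$
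The last step uses $6\cdot\frac{65}{64}\log_2e<9$. ∎

Theorems 2 and 3 give $\mathrm{PoA}(d)=2^{d-\Theta(d^{2/3})}$. For $d=1$ the instances of Theorem 3 belong to the model of [15], with all speeds equal to $1/2$. Hence the interval $(1.4058,\,1.4060)$ contains the worst-case price of anarchy of that model under metric latencies.

## VI. Extension: non-metric latencies

Both properties of the latencies are needed for any improvement over the general bound. We show this by simplifying the tree to a layered instance in the style of [13].

**Theorem 4.** *If the latencies are required only to satisfy the triangle inequality, or only to be symmetric, the worst-case price of anarchy is $R_d$ for every $d\ge1$.*

*Proof.* *(Upper bound.)* Treat each link as a resource with constant cost. The game is then an atomic splittable congestion game with polynomial costs of degree at most $d$ and nonnegative coefficients. Every equilibrium of such a game costs at most $R_d$ times the optimum [6], [13].

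*(Tightness.)* Let $\Lambda>1$, $\tau_0=(\Lambda-1)/d$, $\alpha>0$ and $\beta\ge0$, with $\tau_0+\alpha+\beta=1$. Take a complete $B$-ary tree with levels $0,\dots,H$. For each node $v$ on level $k$, create the following organizations.

- A *host* has $\lambda=0$.
- A *client* has $\lambda=\Lambda^{k+1}$. Its latency is $0$ to the host of $v$ and to the host of the parent of $v$.
- If $k\ge1$ and $\beta>0$, there are a sink with $\lambda=0$ and $\lceil B\beta/\alpha\rceil$ guests with $\lambda=\Lambda^k$. Each guest has latency $0$ to the host of $v$, and latency $\Lambda^k-1/B$ to the sink.

Every other ordered pair of distinct organizations has latency $D>\max_i\lambda_i$. Any path of two links contains a link of latency $D$, so the triangle inequality holds.

Call the hosts on levels $1,\dots,H$ active, choose the loads as in Proposition 1, and apply Lemma 5. The positive offers at an active host of level $k$ are $\Lambda^{k+1}$, from its own client, and $\Lambda^k$, from the clients of its children and from its guests. As before, its handling time tends to $\Lambda^k$, and the three total shares tend to $\tau_0$, $\alpha$ and $\beta$. The cost per active level tends to $1$.

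Among the requests on active hosts, move those of each client on levels $1,\dots,H$ to its own host, and those of each guest to its sink. The count in Proposition 1, with $g=\Lambda$, $h=1$ and $K=0$, shows that the price of anarchy is at least
$$\frac1{z^{d+1}+\beta},\qquad\text{where } z=\tau_0+\frac\alpha\Lambda.$$
For $d=1$, take $\Lambda=4/3$, $\alpha=4/9$ and $\beta=2/9$. Then $z=2/3$, and the bound is $3/2$. For $d\ge2$, take $\Lambda=\sqrt{d+1}$, $\alpha=\Lambda/(\Lambda+1)$ and $\beta=0$. Then $z=2/(\Lambda+1)$, and the bound is $R_d$.

To obtain symmetric latencies instead, replace $c_{ij}$ by $\min(c_{ij},c_{ji})$. This changes only latencies from hosts and sinks, whose offers remain nonpositive. The equilibrium and both costs are unchanged. ∎

## VII. Related work

The game is due to Skowron and Rzadca [15]. Their later paper [16] gives algorithms for the cooperative problem with convex load functions. Bortnikov et al. [4] study the optimal assignment of indivisible clients that pay distance plus congestion. Balseiro, Mirrokni and Wydrowski [1] study distributed gradient descent for load balancing with network latencies. These three works concern optimization rather than equilibria.

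Kameda and Pourtallier [9] showed that selfish nodes of a symmetric system may forward jobs to one another, and that the resulting loss can be unbounded. Mutual forwarding also causes much of the loss in our tree. Theorem 2 bounds its effect for metric latencies and load functions of bounded degree.

For nonatomic routing, the price of anarchy is $4/3$ with affine costs [14] and $\Theta(d/\log d)$ with polynomial costs [12]. Hayrapetyan, Tardos and Wexler [8] showed that on parallel links with convex delays, atomic splittable players do no worse than nonatomic ones. In our model this is the case in which all latencies are zero. Theorem 3 shows that the nonatomic guarantees do not extend to tree networks.

For general atomic splittable games, Cominetti, Correa and Stier-Moses [6] proved the bound $3/2$ for affine costs, and Harks [7] gave further bounds for polynomials. Roughgarden and Schoppmann [13] determined the exact values $R_d$ using local smoothness. To our knowledge, these were the best upper bounds valid for all metric networks and all loads. Local smoothness treats each resource separately, whereas our prices compare the offers made at different locations.

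Bounding the price of anarchy by duality is an established method, used by Bilò [2], Kulkarni and Mirrokni [10], and Nguyen [11]; the last of these covers splittable games. The Lipschitz condition in Lemma 1 comes from Kantorovich–Rubinstein duality for transport costs. Layered instances with geometrically scaled costs are also standard [3], [5], [13]. What is new here is the choice of prices in Section IV, and a layered instance that remains an equilibrium when every organization can reach every server at its tree distance.

## VIII. Conclusions

We bounded the worst-case cost of selfishness in delay-aware load balancing with metric latencies. For linear servers the loss is about $40.6\%$, well above the $15\%$ observed in the simulations of [15] and below the $50\%$ possible in general splittable games. For polynomial load functions the metric reduces the price of anarchy from superexponential to $2^{d-\Theta(d^{2/3})}$. Restricting the system to identical servers and tree networks changes neither estimate.

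We have not determined $\mathrm{PoA}(1)$ exactly: our bounds differ by less than $2\cdot10^{-4}$. The constant in the $d^{2/3}$ term is also open. Our lower bounds use many organizations and trees of large degree, so smaller guarantees may hold for small systems, or for networks on a line or in the plane.
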